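# The Price of Reward-free Group Robustness for a Shared Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Group robust preference optimization minimizes the largest of several groups' preference losses, without fitting reward models. We ask how well *any* such objective can solve the max-min reward problem when one policy must serve all groups on the same prompts. We assume Bradley–Terry groups whose rewards have range at most $B$, and we measure each group's KL-regularized reward gain over the reference policy. The loss may be any function of $m$ comparisons from one group, provided that it is the same for all groups.

With infinite data, the smallest worst-case regret of such an objective is within a factor of two of $\Delta_m(B)$, which is twice the error of the best degree-$m$ polynomial approximation to the logit. For $m=1$ and $B\le 3$ it is exactly $\Delta_1(B)=B^3/24+O(B^5)$, and a rescaled win rate attains it. For fixed $m$ and large $B$ it is $B-O(\log B)$, almost the worst-case regret of not training at all. These lower bounds use a small KL weight and many groups, prompts and responses, although for $m=1$ five groups already force a constant fraction of the regret. The group robust versions of DPO and IPO have worst-case regret at least $B$, even with two groups.

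## 1 Introduction

A language model tuned on pooled preference data can neglect some of the groups that supplied the data. One remedy is to learn a reward model for each group and maximize the smallest reward [4]. Ramesh et al. [1] proposed a cheaper one, Group Robust Preference Optimization (GRPO). It takes a reward-free loss, such as that of DPO [2] or IPO [3], and minimizes its largest value over the groups. They prove convergence of this worst-group loss. They also derive the loss from the max-min reward problem [1, Section 3.1].

That derivation lets the policy depend freely on a group tag in the prompt, so the groups never compete. They do compete when the tag is unavailable at deployment, or when the features ignore it, as in the "Same" experiments of [1, Appendix D.2]. GRPO accepts other losses, so one may hope that a better loss would restore the connection to rewards. We show that no loss shared by the groups does, and we determine how close the best one comes.

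**Related work.** When annotators are anonymous, pooled comparisons do not identify their average reward, and DPO ranks responses by Borda count [5, 8]. Gölz, Haghtalab and Yang [6] find the optimal distortion of average welfare in that setting. Brodkey, Tamez and Roth [7] attain it simultaneously on overlapping groups with a group-conditioned policy. Their bounds, like ours, come from the curvature of the sigmoid, but their lower bounds rest on missing information. In our setting every comparison carries its group label and every centered reward is identifiable. The obstacle is the form of the objective.

The closest result is due to Shirali et al. [8], who study direct losses for the *average* reward when every user type labels every pair. They show that a consistent loss exists, and that with more than three types it must discard the pairs on which the types disagree. For worst-group objectives, we rule out consistency and quantify the optimal error. The tendency of worst-group training to follow the noisiest group is known [9], and one of our examples uses it. Another example shows that the usual correction, subtracting each group's minimum loss, does not remove the error.

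Our proofs borrow two standard tools: the duality between moment matching and polynomial approximation, as used in functional estimation [10, 11], and anti-concentration of low-degree functions [12]. Optimizing a win rate is the idea behind IPO [3], and weighting categories by their preference advantage appears in [13]. Our contribution on that side is the correct scale and the proof of optimality.

**Main Contributions.** For a shared policy, a shared loss and Bradley–Terry rewards of range at most $B$, we prove the following.

1. We determine the best worst-case regret of worst-group loss minimization within a factor of two, for every $B$ and every number $m$ of comparisons per loss term. The answer is exact for $m=1$ and $B\le3$.
2. For $m=1$ and a small KL weight, five groups force a constant fraction of this regret, even with the trade-off objective of [1] or with excess losses. For the plain worst-group objective and $B\le3$, two groups suffice.
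3. Group robust DPO and IPO have no better worst-case regret than the reference policy.
4. Weighted IPO, with weights driven by win rates, reaches our upper bound for $m=1$.

## 2 Background

An *environment* consists of finite sets $\mathcal X$ of prompts and $\mathcal Y$ of responses, a prompt distribution $\mathcal P$, a reference policy $\pi_{\rm ref}$, and a KL weight $\beta>0$. Both $\mathcal P$ and $\pi_{\rm ref}$ have full support. A policy $\pi(y|x)$ does not see the group.

**Group preferences.** A group is a reward function $r$ with $|r(x,y)-r(x,y')|\le B$ for all $x,y,y'$. An *instance* $S$ is a finite list of groups. With $\sigma$ the sigmoid, put
$$\tau(u)=2\sigma(u)-1=\tanh(u/2).$$
Given a query $(x,y,y')$, the group returns a label $s\in\{\pm1\}$ with mean $\tau(r(x,y)-r(x,y'))$, using fresh randomness each time. This is the Bradley–Terry model. We write $\mathcal D_r$ for the law of $(x,y,y',s)$ when $x\sim\mathcal P$ and $y,y'$ are drawn independently from $\pi_{\rm ref}(\cdot|x)$.

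**Robust reward maximization.** Let $\mathrm{KL}(\pi)=\mathbb E_x\,\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x))$. The *gain* of group $r$ is
$$J_r(\pi)=\mathbb E_{x\sim\mathcal P,\;y\sim\pi,\;y'\sim\pi_{\rm ref}}\big[r(x,y)-r(x,y')\big]-\beta\,\mathrm{KL}(\pi).$$
The *regret* of a policy is
$$\mathrm{Reg}_S(\pi)=\max_{\pi'}\min_{r\in S}J_r(\pi')-\min_{r\in S}J_r(\pi).$$
This is the robust problem of [1, Section 3.1], with each reward centered under $\pi_{\rm ref}$. Some centering is necessary, since comparisons determine $r$ only up to a function of $x$. The reference policy has gain zero, so its regret is at most $B$.

**GR-DPO and GR-IPO.** Let $h_\pi=\log\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)}-\log\frac{\pi(y'|x)}{\pi_{\rm ref}(y'|x)}$. The two methods of [1] minimize $\max_{r\in S}\mathbb E_{\mathcal D_r}[\ell]$, with $\ell=-\log\sigma(\beta s h_\pi)$ and $\ell=(sh_\pi-\frac1{2\beta})^2$, respectively. We minimize over all full-support policies and use population losses throughout.

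## 3 The Price of Reward-free Group Robustness

**Reward-free objectives.** An *objective of order $m$* consists of a set $\Theta$, a policy $\pi_\theta$ for each $\theta\in\Theta$, and a group loss
$$L(\theta;r)=\mathbb E\,\ell(\theta;\xi_1,\dots,\xi_m).$$
Here $\xi_1,\dots,\xi_m$ are comparisons labeled by group $r$, and $\ell$ is any real-valued function. The queries are chosen by any randomized rule, which may depend on $\theta$ and on the earlier comparisons. All these choices may depend on the environment and on $B$, but they are the same for every group. On an instance $S$, one solves
$$\min_{\theta\in\Theta}\ \max_{r\in S}\ L(\theta;r).\tag{1}$$
We require that minimizers exist. The regret of the objective on $S$ is the supremum of $\mathrm{Reg}_S(\pi_\theta)$ over its minimizers.

GR-DPO and GR-IPO have order one. The definition also allows nonconvex losses, arbitrary regularizers, on-policy sampling, auxiliary parameters and any post-processing of the trained model. Higher orders cover repeated labels and losses that couple a minibatch.

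Define
$$\mathrm{Price}_m(B)=\sup_{\text{environments}}\ \ \inf_{\text{objectives of order }m}\ \ \sup_{S}\ \big(\text{regret on }S\big)$$
and
$$\Delta_m(B)=2\min_{\deg q\le m}\ \max_{|u|\le B}\big|u-q(\tau(u))\big|,\tag{2}$$
where $q$ ranges over real polynomials.

**Theorem 1.** *Let $m\ge1$ and $B>0$, and write $\Delta=\Delta_m(B)$.*

*(i) We have*
$$\frac\Delta2\ \le\ \frac{\Delta}{1+\Delta/B}\ \le\ \mathrm{Price}_m(B)\ \le\ \Delta .$$

*(ii) If $B\le3$, then $\mathrm{Price}_1(B)=\Delta_1(B)$.*

*(iii) If $B\ge1$, then $\mathrm{Price}_m(B)\ge B-2\log B-C_m$, where $C_m$ depends only on $m$.*

The lower bounds are proved in Appendix B and the upper bound in Appendix C. In the instances behind (i) and (ii), a minimizer gives one group a gain of at most an arbitrarily small $\varepsilon$, while another policy gives every group almost the stated bound. Thus no objective guarantees a positive fraction of the optimal gain in all environments.

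The proof starts from a simple property of (1): adding a group whose loss is at most the current maximum preserves the minimizer. We build an instance in which many candidate responses are equally good. Any policy neglects one of them. We then add a group that values only the neglected candidate, but whose loss is no larger than that of some existing group. The argument does not depend on tie-breaking, because a unique minimizer stays unique when this group is added.

The next proposition, proved in Appendix A, evaluates the bounds.

**Proposition 2.** *(a) Let $z\in(0,B)$ be the unique solution of*
$$\sinh z-z+(1+\cosh z)\,\tau(B)=B,$$
*and put $c=1+\cosh z$. Then $\Delta_1(B)=2(\sinh z-z)$, attained by $q(t)=ct$.*

*(b) Let $\rho=\tanh(B/4)$, and let $k$ be the smallest odd integer greater than $m$. Then*
$$\frac{8\rho^k}{k}\le\Delta_m(B)\le\min\Big\{B,\ \frac{8\rho^k}{k(1-\rho^2)}\Big\}.$$

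*(c) If $B\ge2$, then $\Delta_m(B)\ge B-\log(4Bm^2)-1$.*

For $B=1,2,3$, the exact price at order one is approximately $0.039$, $0.268$ and $0.729$. By (b), it equals $B^3/24+O(B^5)$ for small $B$. The ratio $\mathrm{Price}_m(B)/\Delta_m(B)$ tends to one as $B\to0$ or $B\to\infty$ with $m$ fixed, and as $m\to\infty$ with $B$ fixed. For large $B$, bringing the price down to $1$ requires $m=\Omega(e^{B/2}/\sqrt B)$, and $m=O(e^{B/2})$ suffices.

### 3.1 Further Discussion and Insights

**The price appears with the second group.** With one group, DPO recovers the reward up to a function of $x$ and has zero regret [2]. With two groups this is no longer possible (see Appendix B.4).

**Proposition 3.** *For $B\le3$, there is an environment with two responses in which every objective of order one has regret at least $\Delta_1(B)/20$ on some instance with two groups.*

**Why the loss must be shared.** Suppose that each of $K$ groups could have its own loss. Let $\theta=(\hat r_1,\dots,\hat r_K,d_1,\dots,d_K)$ with $\sum_g d_g=0$, and let $\pi_\theta$ be the max-min policy for the rewards $\hat r_g$. Charge group $g$ the logistic loss of $\hat r_g$ plus $d_g$. Minimizing over the $d_g$ turns the maximum into an average, so every reward is recovered up to a function of $x$ and the regret is zero. This is per-group reward modeling, as in [4]. The requirement of a shared loss is what excludes it from the definition.

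## 4 Algorithm

The upper bound in Theorem 1 comes from an explicit loss. Let $q(t)=\sum_{i=0}^m q_it^i$ attain (2). Draw $x\sim\mathcal P$ and $y,y'\sim\pi_{\rm ref}(\cdot|x)$, collect $m$ labels for this query, and set
$$\ell(\pi)=-\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)}\sum_{i=0}^m q_i\,s_1\cdots s_i+\beta\,\mathrm{KL}(\pi).\tag{3}$$
This loss is convex in $\pi$. For $m=1$ it uses the same data as GR-IPO. Put
$$b_r(x,y)=\mathbb E_{y'\sim\pi_{\rm ref}}\,\tau\big(r(x,y)-r(x,y')\big),\qquad W_r(\pi)=\mathbb E_{x,\;y\sim\pi}\,b_r(x,y).$$
Then $W_r(\pi)$ is the probability that $\pi$ beats the reference minus the probability that it loses. The expected loss is $-cW_r(\pi)+\beta\,\mathrm{KL}(\pi)$, with $c$ as in Proposition 2.

**Algorithm 1 (win-rate reweighting).** Given groups $r_1,\dots,r_K$, start from uniform weights $\alpha^1$ and set $\eta=\sqrt{2\log K/T}$. For $t=1,\dots,T$:

1. Set $\pi^t(y|x)\propto\pi_{\rm ref}(y|x)\exp\big(\frac c\beta\sum_g\alpha^t_g\,b_{r_g}(x,y)\big)$.
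2. Set $\alpha^{t+1}_g\propto\alpha_g^t\exp\big(-\eta W_{r_g}(\pi^t)\big)$.

Return $\bar\pi=\frac1T\sum_t\pi^t$.

**How does this differ from GR-IPO?** Step 1 is the population IPO solution on the weighted data, with regularization parameter $\beta/(2c)$ [3]. It is therefore the weighted regression step of GR-IPO. The main change is in Step 2, where a group gains weight when its win rate is low. In GR-IPO it gains weight when its regression loss is high.

**Proposition 4.** *In every environment and on every instance with $K$ groups,*
$$\mathrm{Reg}_S(\bar\pi)\le\Delta_1(B)+c\sqrt{2\log K/T}.$$

The proof is in Appendix C.

## 5 Examples

Both results in this section are proved in Appendix D.

### 5.1 GR-DPO and GR-IPO

**Proposition 5.** *For all $B,\varepsilon>0$, there is an instance with two groups, two prompts and a uniform reference policy on which, for all sufficiently small $\beta$, GR-DPO and GR-IPO each have a unique minimizer, and both minimizers have regret at least $B-\varepsilon$.*

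In this instance one group is noisier on a rare prompt. It therefore has the larger loss and dictates the answer to the common prompt. For small $B$, changing the loss lowers the worst-case regret from at least $B$ to about $B^3/24$, and Theorem 1 shows that no loss of order one lowers it further.

### 5.2 A Group Inside the Uncertainty Set

GRPO can be viewed as robust optimization over the convex hull of the groups' data distributions [1, Section 3]. This hull does not record which of its points are actual groups.

Take three equally likely prompts, responses $\{0,1\}$ and a uniform reference policy. Define $z_0$ by $\tau(z_0)=\tau(B)/2$. The table lists the gaps $r(x,1)-r(x,0)$.

| Group | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|
| $r_1$ | $B$ | $0$ | $B$ |
| $r_2$ | $0$ | $B$ | $B$ |
| $r_3$ | $B/2$ | $B/2$ | $-B$ |
| $r_4$ | $z_0$ | $z_0$ | $B$ |

The data of $r_4$ are an equal mixture of the data of $r_1$ and $r_2$. Its gaps on the first two prompts are smaller than their average gaps, since $z_0<B/2$.

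**Proposition 6.** *Consider any rule, possibly randomized, whose output depends on the instance only through the convex hull and the uniform average of the distributions $\mathcal D_r$. On at least one of the instances $(r_1,r_2,r_3,r_1,r_2)$ and $(r_1,r_2,r_3,r_4,r_4)$, its expected regret is at least*
$$\frac{B-2z_0}{24}-\beta\log2 .$$
*Moreover, $B-2z_0$ is at least a positive absolute constant times $\Delta_1(B)$.*

A loss of order one is affine in $\mathcal D_r$, so the proposition covers every objective of order one. It also covers any combination of the uniform average loss and the worst-group loss, and hence every value of the trade-off parameter in [1, Appendix B.4] with equal base weights. Finally, it covers the worst-group excess loss [9]. Excess loss is convex in $\mathcal D_r$, so its maximum over the groups equals its maximum over the hull.

## 6 Conclusions

For a shared policy and a shared loss, worst-group loss minimization has a reward error that more data and better optimization cannot remove. Polynomial approximation of the logit governs this error. For single comparisons and $B\le3$, a rescaled win rate is exactly optimal. For large $B$, every loss of fixed order gives up almost the whole reward range in the worst case.

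**Limitations.** For $B>3$ or $m\ge2$, we do not determine the exact price. The lower bounds use small $\beta$, and those of Theorem 1 use many groups. They do not apply to policies that condition freely on the group, or to losses that combine labels from several groups in one term. The upper bounds assume that $B$ is known and concern population quantities. None of our results contradicts the guarantees of [1] on the worst-group loss itself.

# Appendix

Appendix A treats the approximation problem, Appendix B the lower bounds, Appendix C the upper bounds and Appendix D the examples. Throughout, $\Delta=\Delta_m(B)$ and $E=\Delta/2$. We use Chebyshev's alternation theorem: a polynomial of degree at most $m$ is a best uniform approximation to a continuous function on an interval if and only if its error reaches its maximum magnitude at $m+2$ points with alternating signs.

## A The Approximation Problem

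*Proof of Proposition 2.* (a) Let
$$F(z)=\sinh z-z+(1+\cosh z)\tau(B)-B.$$
This function is strictly increasing on $[0,\infty)$. Since $(1+\cosh u)\tau(u)=\sinh u$, we have $F(B)=2(\sinh B-B)>0$. Also $F(0)=2\tau(B)-B<0$. So $z$ exists and is unique.

The error $e(u)=u-c\tau(u)$ is odd, and $e'(u)=1-c/(1+\cosh u)$. Thus $e$ decreases on $[0,z]$ and increases on $[z,B]$. The equation $F(z)=0$ gives
$$e(B)=e(-z)=\sinh z-z=-e(z)=-e(-B).\tag{4}$$
The alternation theorem shows that $q(t)=ct$ is optimal and that $E=\sinh z-z$.

(b) Substitute $\tau(u)=\tau(B)\cos\phi$ and use $\tau(B)=2\rho/(1+\rho^2)$. This gives
$$u=\log\frac{1+\rho^2+2\rho\cos\phi}{1+\rho^2-2\rho\cos\phi}=4\sum_{l\text{ odd}}\frac{\rho^l}{l}\cos(l\phi).$$
Dropping the terms with $l\ge k$ leaves a polynomial of degree at most $m$ in $\tau(u)$, so $E\le4\rho^k/(k(1-\rho^2))$.

The functional $f\mapsto\frac1{2k}\sum_{i=0}^{2k-1}(-1)^if(i\pi/k)$ has norm one. It maps $\cos(l\phi)$ to $1$ if $l$ is an odd multiple of $k$, and to $0$ otherwise. Applying it to the approximation error gives $E\ge4\rho^k/k$.

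For $q(t)=Bt/(2\tau(B))$, concavity gives $u/2\le q(\tau(u))\le B/2$ on $[0,B]$. The error is odd, so $E\le B/2$.

(c) The optimal $q$ satisfies $|q|\le3B/2$ on $[-\tau(B),\tau(B)]$. Since $\tau(B)\ge3/4$, Markov's inequality for polynomials gives $|q'|\le 3Bm^2/(2\tau(B))\le2Bm^2$ there. Put $u_0=\log(4Bm^2)$. We may assume $u_0<B$. Then $\tau(B)-\tau(u_0)\le2e^{-u_0}$, so
$$B-u_0\le\Delta+q(\tau(B))-q(\tau(u_0))\le\Delta+1.\qquad\blacksquare$$

## B Lower Bounds

### B.1 Hiding a Group

Let $\mathcal X=\{1,\dots,N\}$, and view a reward as $N$ rows $r(x,\cdot)$. Call two finitely supported laws $P,Q$ on rows *$m$-matched* if they give the same mean to every polynomial of degree at most $m$ in the row's label means $\tau(r(x,y)-r(x,y'))$. Under $P^N$, the rows are independent with law $P$.

**Lemma 7.** *Let $P,Q$ be $m$-matched, with all atoms of mass at least $\lambda$. Put $\kappa=\frac14(\lambda/9)^m$. Let $A,H$ be sets of rewards with $P^N(A)>1-\kappa$ and $Q^N(H)>1-\kappa$. For every objective of order $m$ and every $\theta$, there are $r\in A$ and $\tilde r\in H$ with $L(\theta;\tilde r)\le L(\theta;r)$.*

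*Proof.* The probability of a sequence of $m$ labeled queries is a factor independent of $r$, multiplied by
$$\prod_{i=1}^m\frac{1+s_i\,\tau(r(x_i,y_i)-r(x_i,y_i'))}{2}.$$
Hence $L(\theta;r)$ is a polynomial of degree at most $m$ in the label means. The expectation of each monomial factors over the rows, so $L(\theta;\cdot)$ has the same mean $\mu$ under $P^N$ and $Q^N$.

The function $f=L(\theta;\cdot)-\mu$ is a sum of functions of at most $m$ rows each. For such functions on a product space whose factors have atoms of mass at least $\lambda$, hypercontractivity [12, Theorem 10.21] gives
$$\mathbb Ef^4\le(9/\lambda)^m(\mathbb Ef^2)^2 .$$
We claim that under either product law, each of the events $\{f\ge0\}$ and $\{f\le0\}$ has probability at least $\kappa$. This is clear if $f=0$ almost surely. Otherwise, rescale so that $\mathbb Ef^2=1$. Hölder's inequality gives $1\le(\mathbb E|f|)^{2/3}(\mathbb Ef^4)^{1/3}$, so $(\mathbb E|f|)^2\ge4\kappa$. Since $\mathbb Ef=0$, Cauchy–Schwarz gives $\mathbb E|f|=2\,\mathbb Ef_+\le2\sqrt{\Pr(f>0)}$. The same argument applies to $-f$, which proves the claim.

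Therefore $A$ meets $\{f\ge0\}$ and $H$ meets $\{f\le0\}$. $\blacksquare$

The constant $\kappa$ does not depend on $N$. We can therefore take $N$ large and restrict $A$ and $H$ to groups whose averages over prompts are typical.

### B.2 From Matched Laws to Regret

Consider pairs $(a,b)$ with $|a|,|b|,|a-b|\le B$. Two finitely supported laws on such pairs are $m$-matched if they give the same mean to all polynomials of degree at most $m$ in $\tau(a),\tau(b),\tau(a-b)$.

**Lemma 8.** *Let $P,Q$ be $m$-matched laws on pairs, and put*
$$v_+=\min\{\mathbb E_Pa,\ \mathbb E_Pb,\ \mathbb E_Qa\},\qquad v_-=\max\{0,\ \mathbb E_Qb\}.$$
*For every $\varepsilon>0$, there are sets $\mathcal X,\mathcal Y$ and an instance $S$ such that the following holds for uniform $\mathcal P$ and $\pi_{\rm ref}$ and all sufficiently small $\beta$. For every objective of order $m$ and every minimizer $\theta$ on $S$, there is a group $\tilde r$ such that:*

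- *$\theta$ is a minimizer on $S\cup\{\tilde r\}$;*
- *$J_{\tilde r}(\pi_\theta)\le v_-+\varepsilon$;*
- *some policy gives every group of $S\cup\{\tilde r\}$ gain at least $v_+-\varepsilon$.*

*In particular, $\mathrm{Price}_m(B)\ge v_+-v_-$.*

*Proof.* Take $\kappa$ from Lemma 7. Choose integers $M\ge\max\{2,3B/\varepsilon\}$ and $N>18B^2/(\kappa\varepsilon^2)$, and let $\beta\log(M^2)\le\varepsilon/3$. By Chebyshev's inequality, an average of $N$ independent variables in $[-B,B]$ deviates from its mean by more than $\varepsilon/3$ with probability less than $\kappa/2$.

Use $N$ prompts and $M^2$ responses. Call $M$ of the responses *candidates*, denoted $y_1,\dots,y_M$. For $j\le M$ and a sequence of pairs $\omega=((a_x,b_x))_{x\le N}$, define
$$r_{j,\omega}(x,y)=\begin{cases}a_x&\text{if }y=y_j,\\ b_x&\text{if }y\text{ is another candidate},\\0&\text{otherwise.}\end{cases}$$
Every reward difference at prompt $x$ is one of $0,\pm a_x,\pm b_x,\pm(a_x-b_x)$. So these are valid groups, and for each $j$ the row laws induced by $P$ and $Q$ are $m$-matched. The mean reward of $\pi_{\rm ref}$ has magnitude at most $B/M\le\varepsilon/3$.

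Write $\bar a,\bar b$ for averages over prompts. Let $A_j$ consist of the groups $r_{j,\omega}$ with $\omega$ in the support of $P^N$ and
$$\min\{\bar a,\bar b\}\ge v_+-\varepsilon/3 .$$
This condition has $P^N$-probability greater than $1-\kappa$. Set $S=\bigcup_jA_j$.

Let $\theta$ be a minimizer on $S$. Choose $j$ with $\frac1N\sum_x\pi_\theta(y_j|x)\le1/M$, and put
$$R(\omega)=\frac1N\sum_x\sum_y\pi_\theta(y|x)\,r_{j,\omega}(x,y).$$
Under $Q^N$, this is an average of independent variables in $[-B,B]$, with mean at most $v_-+B/M$. Let $H$ consist of the groups $r_{j,\omega}$ with $\omega$ in the support of $Q^N$ and
$$\bar a\ge v_+-\varepsilon/3,\qquad R(\omega)\le v_-+2\varepsilon/3 .$$
These conditions hold together with $Q^N$-probability greater than $1-\kappa$.

Lemma 7, applied to $A_j$ and $H$, gives $\tilde r\in H$ with $L(\theta;\tilde r)\le\max_{r\in S}L(\theta;r)$. Adding $\tilde r$ leaves the objective unchanged at $\theta$ and decreases it nowhere. So $\theta$ remains a minimizer. Its gain for $\tilde r$ is at most $R(\omega)+\varepsilon/3\le v_-+\varepsilon$.

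Finally, consider the policy that always answers $y_j$. Its mean reward is $\bar a$ or $\bar b$ for each group in $S$, and $\bar a$ for $\tilde r$. All these values are at least $v_+-\varepsilon/3$. Centering and the KL term each cost at most $\varepsilon/3$. $\blacksquare$

### B.3 Proof of the Lower Bounds in Theorem 1

**Part (i).** Let $u_0<\dots<u_{m+1}$ be alternation points for (2). The divided-difference weights
$$\prod_{l\ne i}\big(\tau(u_i)-\tau(u_l)\big)^{-1},\qquad i=0,\dots,m+1,$$
alternate in sign and annihilate polynomials of degree at most $m$ in $\tau(u)$. Normalizing their positive and negative parts gives two probability laws with the same first $m$ moments of $\tau(u)$. The approximation error is $+E$ on the support of one and $-E$ on the support of the other. Hence their means differ by $2E$.

Mix each law equally with the reflection of the other under $u\mapsto-u$. Since $\tau$ is odd, the resulting laws $\nu_+,\nu_-$ still have matching moments. Their means are $+E$ and $-E$.

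Put $w=B/(B+\Delta)$, so that $(1-w)B=w\Delta$. Under $P$, let $(a,b)$ equal

- $(0,u)$ with $u\sim\nu_+$, with probability $w$;
- $(B,0)$ or $(B,B)$, with probability $(1-w)/2$ each.

Define $Q$ in the same way from $\nu_-$. These laws are $m$-matched, and
$$\mathbb E_Pa=\mathbb E_Qa=\mathbb E_Pb=w\Delta,\qquad\mathbb E_Qb=0 .$$
Lemma 8 gives $\mathrm{Price}_m(B)\ge w\Delta=\Delta/(1+\Delta/B)$. This is at least $\Delta/2$, because $\Delta\le B$.

**Part (ii).** Here $m=1$. Let $\nu$ be the law on $\{-z,B\}$ with $\mathbb E_\nu\tau(u)=\tau(z)$. By (4), its mean is $c\tau(z)+E=z+\Delta$. Put $w=(z+\Delta)/(2z+\Delta)$. With $u\sim\nu$, define $(a,b)$ as follows.

| Law | With probability $w$ | With probability $1-w$ |
|---|---|---|
| $P$ | $(u,u)$ | $(0,-z)$ |
| $Q$ | $(z,z)$ | $(0,-u)$ |

In each column, the means of $\tau(a)$, $\tau(b)$ and $\tau(a-b)$ agree. So $P$ and $Q$ are $1$-matched. Moreover,
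$$\mathbb E_Qb=wz-(1-w)(z+\Delta)=0,\qquad \mathbb E_Pb=w(z+\Delta)-(1-w)z=\Delta,$$
and $\mathbb E_Pa\ge\mathbb E_Qa=wz$. Lemma 8 therefore gives $\mathrm{Price}_1(B)\ge\Delta$ whenever $wz\ge\Delta$. This condition is equivalent to
$$\Delta/z+(\Delta/z)^2\le1.\tag{5}$$

It remains to check (5) for $B\le3$. We have $1.698<\sinh1.3<1.6984$, $1.97<\cosh1.3<1.98$ and $\tau(3)>0.905$. The function $F$ of Appendix A thus satisfies
$$F(1.3)>0.398+2.97\,\tau(B)-B.$$
The right side is concave in $B\ge0$ and positive at $B=0$ and $B=3$. Hence $z<1.3$ for all $B\le3$. Since $\sinh z/z$ is increasing, $\Delta/z=2(\sinh z/z-1)<0.613$. Finally $0.613+0.613^2<1$, which proves (5).

**Part (iii).** Let $\Phi(a,b)$ be the vector of all monomials of degree at most $m$ in $\tau(a),\tau(b),\tau(a-b)$, including the constant. The map $\Phi$ is real-analytic on $\mathbb R^2$, so a linear functional that vanishes on $\Phi([0,1]^2)$ vanishes on $\Phi(\mathbb R^2)$. We can therefore fix points $p_i\in[0,1]^2$, depending only on $m$, whose images form a basis of the span of $\Phi(\mathbb R^2)$.

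Put $d=\log B$, so that $0\le d\le B-d$. Expand
$$\Phi(B,B-d)-\Phi(B,d)=\sum_i\gamma_i\Phi(p_i).$$
Since $0\le\tau(B-d)-\tau(d)\le2/B$, every coordinate on the left has magnitude at most $2m/B$. Hence $\sum_i|\gamma_i|\le C_m/B$ for some constant $C_m$. The constant coordinate shows that the positive parts $\gamma_i^+$ and the negative parts $\gamma_i^-$ have the same sum $\gamma\le C_m/(2B)$. The laws
$$P=\frac{\delta_{(B,B-d)}+\sum_i\gamma_i^-\delta_{p_i}}{1+\gamma},\qquad Q=\frac{\delta_{(B,d)}+\sum_i\gamma_i^+\delta_{p_i}}{1+\gamma}$$
are then $m$-matched, and
$$v_+-v_-\ge\frac{B-2d-\gamma}{1+\gamma}\ge B-2d-\gamma(B+1)\ge B-2\log B-C_m .$$
Lemma 8 completes the proof. $\blacksquare$

### B.4 Proof of Proposition 3

Put $u=E/(1+c/2)$. Since $E=c\tau(z)-z\le cz/2$, we have $0<u<z$. Part (ii) above gives $c<2.98$, so $\varepsilon:=u/4-\Delta/20$ is positive.

Use $N$ equally likely prompts, responses $\{0,1\}$ and a uniform reference policy. Set $r(x,0)=0$ and describe each row by its gap $r(x,1)$. Let $P$ be the point mass at $u$. Let $Q$ be the law on $\{-B,z\}$ under which $\tau$ has mean $\tau(u)$. These laws are $1$-matched. By (4), the mean of $Q$ is $c\tau(u)-E\le cu/2-E=-u$. Take $N>B^2/(\kappa\varepsilon^2)$ and $\beta\log2\le\varepsilon$.

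Let $r$ have gap $u$ on every prompt, and let $\theta$ be a minimizer on the instance $(r,r)$. Put $\bar p=\frac1N\sum_x\pi_\theta(1|x)-\frac12$.

If $\bar p\le1/4$, compare $\pi_\theta$ with the policy that always answers $1$. The regret on $(r,r)$ is at least $u/4-\varepsilon=\Delta/20$.

If $\bar p>1/4$, then for a group drawn from $Q^N$, the gain of $\pi_\theta$ before the KL term has mean at most $-u/4$ and variance at most $B^2/N$. By Chebyshev's inequality and Lemma 7, there is a group $\tilde r$ with $J_{\tilde r}(\pi_\theta)\le-u/4+\varepsilon$ and $L(\theta;\tilde r)\le L(\theta;r)$. So $\theta$ is a minimizer on $(r,\tilde r)$. Comparing with $\pi_{\rm ref}$ shows that its regret there is at least $\Delta/20$. $\blacksquare$

## C Upper Bounds

*Proof of the upper bound in Theorem 1.* Let $\Theta$ be the set of all policies, and use the loss (3). Minimizers exist by compactness. Given a query with reward gap $u$, the labels are independent with mean $\tau(u)$, so the sum in (3) has mean $q(\tau(u))$. The density ratio changes the law of $y$ from $\pi_{\rm ref}$ to $\pi$. Therefore, for all $\pi$ and $r$,
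$$|L(\pi;r)+J_r(\pi)|\le E.\tag{6}$$
If $\pi$ is within $\delta$ of optimal for (1), then for every policy $\pi'$,
$$\min_rJ_r(\pi)\ge-\max_rL(\pi;r)-E\ge-\max_rL(\pi';r)-E-\delta\ge\min_rJ_r(\pi')-2E-\delta .$$
Thus $\mathrm{Reg}_S(\pi)\le\Delta+\delta$. $\blacksquare$

*Proof of Proposition 4.* Put $U_g(\pi)=cW_{r_g}(\pi)-\beta\,\mathrm{KL}(\pi)=-L(\pi;r_g)$. By the Gibbs variational formula, $\pi^t$ maximizes $\sum_g\alpha_g^tU_g$. For losses in $[-1,1]$, exponential weights has cumulative regret at most $\log K/\eta+\eta T/2=\sqrt{2T\log K}$ [14, Theorem 2.2], and zero regret if $K=1$. The KL term is common to all groups, and each $U_g$ is concave. Hence
$$\min_gU_g(\bar\pi)\ge\min_g\frac1T\sum_tU_g(\pi^t)\ge\frac1T\sum_t\sum_g\alpha_g^tU_g(\pi^t)-c\sqrt{\frac{2\log K}T}.$$
Each inner sum on the right is at least $\max_\pi\min_gU_g(\pi)$. The preceding proof now applies with $\delta=c\sqrt{2\log K/T}$. $\blacksquare$

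## D Proofs for the Examples

*Proof of Proposition 5.* Use responses $1,\dots,n$ with $n$ even. Give the prompts $x_1,x_2$ probabilities $\delta$ and $1-\delta$.

- At $x_1$, a fixed half of the responses have reward $B/2$ for group 1 and $B$ for group 2.
- At $x_2$, set $r_1(x_2,1)=B$, $r_1(x_2,2)=(1-\delta)B$ and $r_2(x_2,2)=B$.

All other rewards are zero.

Put $f=\beta\log(\pi/\pi_{\rm ref})$ for DPO and $f=2\beta\log(\pi/\pi_{\rm ref})$ for IPO, and write $Df=f(x,y)-f(x,y')$. Up to a positive factor, both group losses have the form
$$L_g(f)=\mathbb E\big[\psi(Df)-\tfrac12\tau(Dr_g)\,Df\big].$$
Here $\psi(u)=\log(2\cosh(u/2))$ for DPO and $\psi(u)=(u^2+1)/4$ for IPO. The first-order conditions show that $L_1$ is minimized by $f_1=r_1$ for DPO and by $f_1=b_{r_1}$ for IPO. Since $\psi$ is strictly convex, the minimizer is unique up to a function of $x$. It does not depend on $\beta$.

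Now
$$L_1(f_1)-L_2(f_1)=\tfrac12\,\mathbb E\big[(\tau(Dr_2)-\tau(Dr_1))\,Df_1\big].$$
Prompt $x_1$ contributes $\frac\delta4(\tau(B)-\tau(B/2))\,d$, where $d=B/2$ for DPO and $d=\tau(B/2)$ for IPO. This is positive and independent of $n$. At $x_2$, only pairs containing response 1 or 2 contribute. They have probability at most $4/n$, and $|Df_1|\le\max\{B,2\}$. So $L_2(f_1)<L_1(f_1)$ for large $n$. For every $f$ we then have
$$\max_gL_g(f)\ge L_1(f)\ge L_1(f_1)=\max_gL_g(f_1).$$
Thus $f_1$ gives the unique minimizing policy.

At $x_2$, the function $f_1$ has its unique maximum at response 1. As $\beta\to0$, the policy concentrates there, and the limit of group 2's gain is at most $\delta B$. The policy that plays a rewarded response at $x_1$ and response 2 at $x_2$ gives both groups gain at least
$$(1-\delta)^2B-2B/n-\beta\log n.$$
Choose $\delta$ small, then $n$ large, then $\beta$ small. $\blacksquare$

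*Proof of Proposition 6.* Since $\mathcal D_{r_4}=\frac12(\mathcal D_{r_1}+\mathcal D_{r_2})$, the two instances have the same hull and the same average. The rule therefore has the same output distribution on both.

Put $p_i=\pi(1|x_i)-\frac12$. Before the KL term, a group with gaps $u_i$ has gain $\frac13\sum_iu_ip_i$. Hence every policy satisfies
$$J_{r_3}(\pi)+J_{r_4}(\pi)\le\tfrac13(B/2+z_0).$$
Every policy also has $\mathrm{KL}(\pi)\le\log2$. On the first instance, $p=(\frac12,\frac12,0)$ gives all groups gain at least $B/6-\beta\log2$. On the second, $p=(\frac12,\frac12,\frac{B-2z_0}{4B})$ gives all groups gain at least $(B+2z_0)/12-\beta\log2$. The two regrets of any policy therefore sum to at least
$$\frac B6+\frac{B+2z_0}{12}-\frac{B+2z_0}{6}-2\beta\log2=\frac{B-2z_0}{12}-2\beta\log2 .$$
Taking expectations proves the first claim.

The quantity $B-2z_0$ is continuous in $B$, and it is positive because $\tau$ is strictly concave on $[0,\infty)$. Taylor expansion gives $B-2z_0=B^3/16+O(B^5)$ as $B\to0$, and $z_0\le\log3$ for all $B$. Comparing with the upper bounds in Proposition 2(b) proves the second claim. $\blacksquare$
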